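# The Optimal Correct Probability for General Memoryless Channels with Feedback, up to Polylogarithmic Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stationary memoryless channels with arbitrary alphabets, noiseless feedback, and an input cost that vanishes on some letter. We prove that a single-letter recursion gives the optimal correct probability for $M$ messages and block length $n$. The accuracy is $\delta$ in the probability, a factor $1+\delta$ in the cost budget, and $\mathrm{poly}(\log n,\log\log M,1/\delta)$ nats in $\log M$, uniformly over all channels. This determines the $\varepsilon$-capacity with feedback for all but countably many budgets. It also determines the second-order rate with feedback when there is no cost, the information density has bounded third moments, and the minimal dispersion is positive. To cover very small correct probabilities, we further prove that feedback multiplies the optimal correct probability by at most $\exp O(\log^3(2+n+\log M))$, provided that the code without feedback may exceed the budget by a factor $1+1/n$.

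## I. Introduction

For a discrete memoryless channel (DMC), the correct probability of decoding decays exponentially at rates above the capacity. Arimoto [2] and Dueck and Körner [3] determined the exponent, and Csiszár and Körner [4] showed that feedback does not change it. Oohama [1] obtained the exponent under an input cost by a recursive method, whose converse part also covers general alphabets. Cheng and Nakiboğlu [5] refined the prefactor for constant composition codes.

The exponent does not describe the transition of the correct probability from one to zero, and in this transition feedback matters. Wagner, Shende, and Altuğ [6] showed that feedback can improve the second-order rate of a DMC. Their converse matches their scheme only for some channels.

For general alphabets even the first-order rate is in question, because the strong converse can fail. Conditions for it were given by Augustin [7], by Kemperman [8] with feedback, and by Kostina and Verdú [9] with cost. The general formulas of Verdú and Han [10] and Tatikonda and Mitter [11] need no such conditions, but they optimize over all $n$-letter input processes.

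The recursive method of [1] single-letterizes the moment generating function of the information density. In this paper we single-letterize its distribution, for codes with feedback and with no moment, compactness, or finite-capacity assumption. We prove two theorems.

1. The optimal correct probability with feedback is approximated by the value of a controlled random walk, whose control is a single-letter input distribution (Theorem 3). In particular, the lower bound of [6] is tight for every DMC with positive minimal dispersion.
2. However small the correct probability is, feedback improves it by at most a quasi-polynomial factor, up to a small relaxation of the budget (Theorem 4). The factor does not depend on the channel, whereas the method of types loses a power of $n$ that grows with the alphabets.

Several ingredients come from earlier work. Mixtures of product output distributions appear in the converses of Hayashi [12] and Tomamichel and Tan [13]. An output distribution that pays for message-dependent choices appears in [14], for error exponents of finite channels. The smoothing of a value function follows Krylov [15], and our choice of smoothing scale is suggested by the Kolmogorov–Rogozin inequality. The proof of Theorem 4 conditions on correct decoding as in [16], and it removes correlation by conditioning as in wringing [17] and in Austin [18]. The new ingredients are the tracking process of Section IV and the decoupling lemma of Section V.

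## II. The Correct Probability of Decoding

### A. General Memoryless Channels with Input Cost

Let $W$ be a Markov kernel between measurable spaces $\mathcal X$ and $\mathcal Y$. Let $c:\mathcal X\to[0,\infty)$ be measurable, with $c(x_0)=0$ for some $x_0$. Any cost that attains its minimum can be normalized in this way. The case without cost is $c\equiv0$. Logarithms are natural.

A feedback code with $M\ge2$ equiprobable messages consists of measurable encoders $X_t=\varphi_t(m,Y^{t-1})$, $1\le t\le n$, and a decoder acting on $Y^n$. For a given $\Gamma>0$, we require $\sum_tc(X_t)\le n\Gamma$ for every message and every output sequence. Let $\mathrm P_{\rm FB}(n,M,\Gamma)$ be the supremum of the average correct probability over such codes. Let $\mathrm P(n,M,\Gamma)$ be the supremum over codes without feedback.

Let $\mathcal P(\mathcal X)$ be the set of finitely supported distributions on $\mathcal X$. For $P\in\mathcal P(\mathcal X)$, set
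$$\imath_P(x;y):=\log\frac{dW(\cdot|x)}{d(PW)}(y).$$
We choose versions such that $\sum_xP(x)e^{\imath_P(x;y)}\le1$ for every $y$. We write $\imath_P$ for $\imath_P(X;Y)$ with $(X,Y)\sim P\times W$.

### B. Problem Set-up and Previous Results

Our problem is to evaluate $\mathrm P_{\rm FB}$ by single-letter quantities. The two results below are stated for comparison and are not used in the proofs. Set
$$\Omega^{(\mu,\lambda)}:=\sup_P\inf_Q\log\mathrm E\left[\left(\frac{W(Y|X)e^{-\mu c(X)}}{Q(Y)}\right)^{\lambda}\right],\qquad
G(R,\Gamma):=\sup_{\mu,\lambda\ge0}\frac{\lambda(R-\mu\Gamma)-\Omega^{(\mu,\lambda)}}{1+\lambda}.$$

**Theorem 1 (Oohama [1]).** For a DMC, $-\frac1n\log\mathrm P(n,\lceil e^{nR}\rceil,\Gamma)\to G(R,\Gamma)$.

For general alphabets the exponent can vanish at every rate. For example, let the input be an infinite binary sequence. Let the output be its first $K$ bits, where $K$ is independent of the input and $\Pr\{K\ge k\}=e^{-\sqrt k}$. The capacity is finite, but a single channel use delivers the whole message with probability $e^{-O(\sqrt n)}$.

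Now suppose that there is no cost and that $C:=\sup_P\mathrm E\,\imath_P$ is finite. Set
$$V_{\min}:=\lim_{\eta\downarrow0}\inf\{\mathrm{Var}\,\imath_P:\mathrm E\,\imath_P\ge C-\eta\},$$
and define $V_{\max}$ in the same way with a supremum. For a DMC these are the extreme variances over the capacity-achieving inputs. When $0<V_{\min}\le V_{\max}<\infty$, let $\Xi$ be the distribution function with density
$$\Xi'(z)=\frac{\sqrt{2/\pi}}{\sqrt{V_{\min}}+\sqrt{V_{\max}}}\,e^{-z^2/(2V(z))},\qquad
V(z):=\begin{cases}V_{\max},&z<0,\\V_{\min},&z\ge0.\end{cases}$$
Let $M^*_{\rm FB}(n,\varepsilon)$ be the largest $M$ with $\mathrm P_{\rm FB}\ge1-\varepsilon$.

**Theorem 2 (Wagner, Shende, and Altuğ [6]).** For a DMC without cost and with $V_{\min}>0$, and for $\varepsilon\in(0,1)$,
$$\log M^*_{\rm FB}(n,\varepsilon)\ge nC-\sqrt n\,\Xi^{-1}(1-\varepsilon)+o(\sqrt n).$$

Equality is proved in [6] when $V_{\min}=V_{\max}$. The general converse there has the extreme conditional variances of individual input letters in place of $V_{\min}$ and $V_{\max}$.

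## III. Main Results

For real $s$ and $g$, define
$$v_0(s,g):=\mathbf 1\{s\ge0,\ g\ge0\},\qquad
v_k(s,g):=\sup_{P\in\mathcal P(\mathcal X)}\mathrm E\,v_{k-1}\big(s+\imath_P,\ g-c(X)\big).\tag{1}$$
Here $-s$ is the information still to be sent and $g$ is the remaining budget. Each $v_k$ is nondecreasing in both arguments. It vanishes for $g<0$. It equals one for $s,g\ge0$, since $P$ may be concentrated on $x_0$.

Set $L:=\log(2+n+\log M)$. In the following, $\kappa$ is an absolute constant.

**Theorem 3.** For every channel and cost as in Section II-A, every $n\ge1$, $M\ge2$, $\Gamma>0$, and every $\delta\in(0,1/2]$,
$$v_n\Big(-\log\frac M\delta,\ n\Gamma\Big)-\delta\ \le\ \mathrm P_{\rm FB}(n,M,\Gamma)\ \le\ v_n\Big(-\log M+\kappa\Big(\frac L\delta\Big)^{65},\ (1+\delta)n\Gamma\Big)+\delta .$$

The lower bound is a standard random coding bound, and the upper bound is our main contribution. The power 65 has not been optimized and is too large for numerical use.

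For $\varepsilon\in(0,1)$, define the $\varepsilon$-capacity with feedback and its counterpart for the recursion by
$$C_{\rm FB}(\varepsilon,\Gamma):=\sup\{R:\liminf_n\mathrm P_{\rm FB}(n,\lceil e^{nR}\rceil,\Gamma)\ge1-\varepsilon\},$$
$$\tilde C(\varepsilon,\Gamma):=\sup\{R:\liminf_nv_n(-nR,n\Gamma)\ge1-\varepsilon\},$$
where $\mathrm P_{\rm FB}=1$ for a single message. Taking $\delta=1/\log n$ in Theorem 3 gives the following corollary.

**Corollary 1.** For every $\Gamma'>\Gamma$, we have $\tilde C(\varepsilon,\Gamma)\le C_{\rm FB}(\varepsilon,\Gamma)\le\tilde C(\varepsilon,\Gamma')$. Hence $C_{\rm FB}=\tilde C$ for every channel without cost. With cost, for each $\varepsilon$ equality holds for all but countably many $\Gamma$.

The next corollary is proved in Appendix C.

**Corollary 2.** Suppose that there is no cost, that $\sup_P\mathrm E|\imath_P|^3<\infty$, and that $V_{\min}>0$. Then for every $\varepsilon\in(0,1)$,
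$$\log M^*_{\rm FB}(n,\varepsilon)=nC-\sqrt n\,\Xi^{-1}(1-\varepsilon)+o(\sqrt n).$$

Every DMC satisfies the moment condition, because $\mathrm Ee^{\imath_P}\le|\mathcal Y|$ and $\mathrm Ee^{-\imath_P}\le1$. Thus Theorem 2 is tight. We obtain no second-order result with cost, because of the factor $1+\delta$ in the budget.

Theorem 3 gives no information about correct probabilities below $\delta$. For this range, define
$$\Upsilon(n,M,\Gamma):=\sup\mathrm E\left[\mathbf 1\Big\{\sum_tc(X_t)\le n\Gamma\Big\}\min\Big\{1,\frac1M\prod_tq_t(X_t,Y_t)\Big\}\right].$$
Here the pairs $(X_t,Y_t)\sim P_t\times W$ are independent. The supremum is over $P_t\in\mathcal P(\mathcal X)$ and measurable $q_t\ge0$ such that $\sum_xP_t(x)q_t(x,y)\le1$ for all $y$.

**Theorem 4.** For every channel and cost as in Section II-A, every $n\ge1$, $M\ge2$, $\Gamma>0$, and every $\tau\in(0,1]$,
$$\tfrac12\Upsilon(n,M,\Gamma)\le\mathrm P(n,M,\Gamma)\le\mathrm P_{\rm FB}(n,M,\Gamma)\le e^{\kappa\log^2(2n)\,(L+\log(1/\tau))}\,\Upsilon(n,M,(1+\tau)\Gamma).$$
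In particular, $\mathrm P_{\rm FB}(n,M,\Gamma)\le e^{O(L^3)}\,\mathrm P(n,M,(1+1/n)\Gamma)$, with an absolute implied constant.

For a channel without cost at a fixed rate, feedback therefore changes the logarithm of the correct probability by $O(\log^3n)$. This holds whether the decay is exponential or slower.

The direct parts are proved in Appendix A. The converse parts are proved for finite alphabets in Sections IV and V, and extended in Section VI.

## IV. Proof of the Converse for the Recursion

In [1] the test function is $e^{\lambda s}$, so the best output distribution $Q$ does not depend on the accumulated information $s$. Our test function is a smoothed $v_k$. The best $Q$ then depends on $s$, and hence on the message. We let $Q$ depend on an estimate of $s$ that is corrected only a polylogarithmic number of times, and we take a union bound over the corrections. To keep the corrections few, the smoothing scale is doubled at random times as the walk fluctuates. The main point is that these doublings cost little probability.

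In this section $\mathcal X$ and $\mathcal Y$ are finite, and the cost is scaled so that $n\Gamma=1$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. For a sufficiently small absolute constant $\kappa_0$, set
$$\theta:=\kappa_0\delta/L,\qquad\beta:=\log(1/\theta),\qquad\eta:=\theta^{21},\qquad\gamma:=\log M-\theta^{-65}.$$

**Proposition 1.** For finite alphabets, $\mathrm P_{\rm FB}(n,M,\Gamma)\le v_n(-\gamma+4\beta,\,1+3\theta)+O(\theta L)$.

This is trivial for $\gamma\le0$, so we assume $\gamma>0$.

### A. The Smoothed Recursion

We count cost in tokens. A letter $x$ consumes a Poisson number $N$ of tokens with mean $\theta^{-3}c(x)$, independently of the output. Set $j_0:=\lceil(1+\theta)\theta^{-3}\rceil$.

Let $\Pi_j$ be the $j$-th arrival time of a Poisson process of rate $\theta^{-3}$. Let $\zeta$ have the logistic distribution function $\Lambda(z)=1/(1+e^{-z})$. For $1\le j\le j_0$ and $\sigma\ge2$, define
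$$\bar v_k(s,j):=\mathrm E\,v_k(s,\Pi_j),\qquad u_{k,\sigma}(s,j):=\mathrm E\,\bar v_k\big(s+\sigma(\beta+\zeta),j\big),$$
$$w_{k,\sigma}(s,j):=\phi\big(u_{k,\sigma}(s,j)\big)+\theta j/j_0,\qquad\phi(u):=u+\theta u(1-u).$$
For $j\le0$, all three functions are zero. Primes on $u$ and $w$ denote derivatives in $s$.

**Property 1.** Let $1\le j\le j_0$ and $w=w_{k,\sigma}(\cdot,j)$.

a) The function $w$ takes values in $[0,2]$ and has oscillation at most one. Moreover,
$$0<\sigma w'\le1,\qquad\sigma^2|w''|\le2\sigma w',\qquad\sigma^3|w'''|\le2\sigma w'.$$

b) For $k\ge1$ and $X\sim P$,
$$\mathrm{Var}\,w_{k-1,\sigma}(s+\imath_P,j)+\Pr\{N>0\}\lesssim\theta^{-4}\big[w_{k,\sigma}(s,j)-\mathrm E\,w_{k-1,\sigma}(s+\imath_P,j-N)\big].$$
In particular, the bracket is nonnegative.

c) $w_{k,2\sigma}(s,j)\le w(s)+3\theta+8\theta^{-3}\sigma w'(s)$.

d) We have $w(s)\ge1-3\theta$ for $s\ge-\sigma$, and $w_{n,2}(s,j_0)\le v_n(s+4\beta,1+3\theta)+5\theta$ for all $s$.

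The proof is given in Appendix B. We use the minimax theorem on a single letter only, in the following lemma.

**Lemma 1.** Fix $k\ge1$, a real $r$, $\sigma\ge2$, and $1\le j\le j_0$. Write $w=w_{k-1,\sigma}$. There exist $P$, a distribution $Q$ on $\mathcal Y$, and a real $\mu$ such that for every $x$,
$$\mathrm E\Big[w\Big(r+\log\frac{W(Y|x)}{Q(Y)},\,j-N\Big)\,\Big|\,X=x\Big]\le\mathrm E\,w(r+\imath_P,j-N),\tag{2}$$
$$w(r+\mu,j)=\mathrm E\,w(r+\imath_P,j).\tag{3}$$

*Proof.* Let $J(P,Q)$ be the $P$-average of the left side of (2), with $w$ extended to $+\infty$ by continuity. Since $\sigma\ge2$, Property 1a) gives $w''+w'\ge0$. Hence $J$ is continuous, convex in $Q$, and linear in $P$. At a saddle point $(P,Q)$, the left side of (2) is at most $J(P,Q)\le J(P,PW)$, which is (2). The number $\mu$ exists because $w(\cdot,j)$ is continuous and increasing. ∎

We fix one choice of $(P,Q,\mu)$ for each $(k,r,\sigma,j)$.

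### B. The Tracking Process

Fix a code and run it on a uniform message. We define a process $(S_t,r_t,\sigma_t,j_t)$ starting from $(-\gamma,-\gamma,2,j_0)$. It stops at the first time $T\ge0$ at which one of the following holds:

- (i) $j_t\le0$ or $S_t<-\log M$;
- (ii) $S_t\ge-\sigma_t$;
- (iii) $t=n$.

Let $(S,r,\sigma,j)$ be the state at a time $t<T$. Take $(P,Q,\mu)$ from Lemma 1 with $k=n-t$. Within one step, expectations are conditional on the message and the past, which determine the next input $x$. Let $Y$ and $N$ be the output and the token count of $x$. Set
$$Z:=\min\Big\{\log\frac{W(Y|x)}{Q(Y)},\ \log M\Big\}.$$
Let $(\bar Z,\bar N)$ have the law of $(\imath_P,N)$ under $X\sim P$. Only the law of this comparison step is used.

Set $\xi:=(Z-\mu)/\sigma$ and $\bar\xi:=(\bar Z-\mu)/\sigma$. Let $\langle z\rangle$ denote $z$ clipped to $[-1,1]$, and define
$$a:=\mathrm E\langle\xi\rangle^2+\mathrm E\langle\bar\xi\rangle^2,\qquad b:=|\mathrm E\langle\xi\rangle|+|\mathrm E\langle\bar\xi\rangle|,$$
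$$p:=\Pr\{N>0\}+\Pr\{\bar N>0\},\qquad h:=\theta^{14}a+\theta^{19}b.$$
Note that $h\le4\theta^{14}$. The state is updated as follows.

1. Set $S_{t+1}=S+Z$ and $j_{t+1}=j-N$.
2. If $|S_{t+1}-r-\mu|\le\eta\sigma$, set $r_{t+1}=r+\mu$. Otherwise let $r_{t+1}$ be a point of $\eta\mathbb Z$ nearest to $S_{t+1}$. We call the second case a *reset*.
3. Set $\sigma_{t+1}=2\sigma$ with probability $h$, conditionally independently of $(Y,N)$. Otherwise set $\sigma_{t+1}=\sigma$.

Thus $|S_t-r_t|\le\eta\sigma_t$ at all times.

For a nonnegative quantity $\alpha$ defined at each step, write $\|\alpha\|:=\mathrm E\sum_{t<T}\alpha_t$. Then $\|h\|$ is the expected number of doublings. A step is taken only when $\sigma<\log M$, so
$$\|h\|\le2L\le\theta^{-1},\qquad\|a\|\le\theta^{-15},\qquad\|a+b\|\le\theta^{-20}.\tag{4}$$

Set $U_t:=w_{n-t,\sigma_t}(S_t,j_t)$. The following lemma is the core of the proof.

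**Lemma 2.** $\mathrm EU_T\le U_0+O(\theta L)$.

*Proof.* If $|f|,|f'|,|f''|\le A$, then considering $|z|\le1$ and $|z|>1$ separately gives
$$|f(z)-f(0)-f'(0)\langle z\rangle|\le3A\langle z\rangle^2.\tag{5}$$
Consider one step. Write $w=w_{k-1,\sigma}$, and set
$$F:=w(S+Z,j-N),\qquad\bar F:=w(S+\bar Z,j-\bar N),\qquad f(z):=w(S+\mu+\sigma z,j).$$
Define $F_0,\bar F_0,f_0$ in the same way with $r$ in place of $S$.

*The effect of using $r$ instead of $S$.* By (2) and monotonicity, $\mathrm EF_0\le\mathrm E\bar F_0$. By (3), $\mathrm Ef_0(\bar\xi)=f_0(0)$.

Put $\psi=f-f_0$. By Property 1a), $\psi$ and its first two derivatives are bounded by $2\eta$. Hence (5) gives
$$|\mathrm E\psi(\xi)-\psi(0)|+|\mathrm E\psi(\bar\xi)-\psi(0)|\le6\eta(a+b).$$
We also have $|F-F_0-\psi(\xi)|\le2\eta\mathbf 1\{N>0\}$, and likewise for the comparison step. With $\chi:=6\eta(a+b+p)$, it follows that
$$\mathrm EF\le\mathrm E\bar F+\chi,\qquad|\mathrm Ef(\bar\xi)-f(0)|\le\chi.\tag{6}$$

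Set
$$\ell:=U_t+\chi-\mathrm EF=(U_t-\mathrm E\bar F)+(\mathrm E\bar F+\chi-\mathrm EF).$$
Both terms on the right are nonnegative, by Property 1b) and (6). In particular, $|\mathrm EF-\mathrm E\bar F|\le\ell+\chi$. Moreover, $|F-f(\xi)|\le2\cdot\mathbf 1\{N>0\}$, and likewise for $\bar F$. Therefore
$$\mathrm{Var}f(\bar\xi)+\Pr\{\bar N>0\}\lesssim\theta^{-4}\ell,\qquad|\mathrm Ef(\xi)-f(0)|\le\ell+2\chi+2p.\tag{7}$$

*Bounds on the totals.* We have $U_{t+1}=F$ unless $\sigma$ doubles. Telescoping gives $\|\ell\|\le2+\|\chi\|+2\|h\|$. At most $j_0$ steps consume tokens. Thus (4) and (7) give
$$\|\ell\|\lesssim\theta^{-1}+\eta\|p\|,\qquad\|p\|\lesssim\theta^{-3}+\theta^{-4}\|\ell\|.$$
Both totals are finite and $\eta\theta^{-4}$ is small. Hence
$$\|\ell\|\lesssim\theta^{-1},\qquad\|p\|\lesssim\theta^{-5},\qquad\|\chi\|\lesssim\theta.\tag{8}$$

Since $\mathrm EF\ge U_t-\ell$ and all values lie in $[0,2]$, we have
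$$\mathrm{Var}F\le\mathrm EU_{t+1}^2-U_t^2+4h+4\ell.$$
Telescoping gives $\|\mathrm{Var}F\|\lesssim\theta^{-1}$. Also, $\mathrm{Var}f(\xi)\le2\,\mathrm{Var}F+8p$. Set
$$q:=\mathrm E(f(\xi)-f(0))^2+\mathrm E(f(\bar\xi)-f(0))^2.$$
Each term of $q$ is a variance plus the square of a mean whose absolute value is at most one. By (6)–(8),
$$\|q\|\lesssim\theta^{-5}.\tag{9}$$

*The slope at a doubling.* By Property 1a), $\log f'$ is 2-Lipschitz. Integrating $f'$ over an interval of length $|\langle z\rangle|$ next to $0$, or next to $z$, gives
$$|f(z)-f(0)|\ge e^{-2}|\langle z\rangle|\max\{f'(0),f'(z)\}.$$
We obtain
$$af'(0)^2\lesssim q,\qquad\mathrm Ef'(\xi)\lesssim f'(0)+\sqrt q,\qquad bf'(0)\lesssim a+\ell+\chi+p.\tag{10}$$
The second bound also uses $f'(z)\le e^2f'(0)$ for $|z|\le1$. The third follows from (5)–(7).

Let $\Sigma:=\mathrm E\,\sigma w'(S+Z,j-N)$, so that $\Sigma\le\mathrm Ef'(\xi)+p$. Then
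$$\begin{aligned}h\Sigma&\overset{(a)}{\lesssim}\theta^{14}\sqrt{aq}+\theta^{19}(a+\ell+\chi+p)+h\sqrt q+hp\\&\overset{(b)}{\lesssim}\theta^7\sqrt{hq}+\theta^{19}(a+\ell+\chi)+\theta^{14}p.\end{aligned}$$
Step (a) follows from (10). Step (b) follows from $\theta^{14}a\le h\le4\theta^{14}$. By the Cauchy–Schwarz inequality, (4), and (9), we have $\|\sqrt{hq}\|\lesssim\theta^{-3}$. Together with (4) and (8), this gives $\|h\Sigma\|\lesssim\theta^4$.

Finally, Property 1c), which holds trivially for $j\le0$, gives
$$\mathrm EU_{t+1}\le\mathrm EF+h(3\theta+8\theta^{-3}\Sigma)\le U_t+\chi+3\theta h+8\theta^{-3}h\Sigma.$$
We sum over $t<T$ and use $\|h\|\le2L$ to complete the proof. ∎

**Lemma 3.** The expected number of resets is at most $2\theta^{-62}$.

*Proof.* Let $D_t=(S_t-r_t)/\sigma_t$. At a reset, $|D_t+\langle\xi\rangle|>\eta$ and $|D_{t+1}|\le\eta/4$. Otherwise, $\langle\xi\rangle=\xi$ and $|D_{t+1}|\le|D_t+\xi|$. In both cases,
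$$D_{t+1}^2+\tfrac12\eta^2\mathbf 1\{\text{reset}\}\le(D_t+\langle\xi\rangle)^2.$$
The conditional mean of the right side is at most $D_t^2+a+b$. Since $D_0=0$, the expected number of resets is at most $2\eta^{-2}\|a+b\|$. Now apply (4). ∎

*Proof of Proposition 1.* We treat the three ways of stopping in turn.

*Event (i).* The martingale $\sum_t(N_t-\theta^{-3}c(X_t))$ has variance at most $\theta^{-3}$. By Chebyshev's inequality, $\Pr\{j_T\le0\}\le\theta$.

If the cap $\log M$ in the definition of $Z$ is ever active, the process stops at once with $S\ge0$. So on $\{S_T<-\log M\}$ no cap was active, and the nonnegative supermartingale $\prod_tQ_t(Y_t)/W(Y_t|X_t)$ exceeds $\exp(\theta^{-65})$. This has probability at most $\theta$.

*Event (ii) without (i).* By Property 1d) and Lemma 2, its probability is at most
$$\mathrm EU_T+3\theta\le v_n(-\gamma+4\beta,1+3\theta)+O(\theta L).$$

*The remaining event.* Here $T=n$, no cap was active, and $S_n<0$. Hence
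$$\prod_tW(Y_t|X_t)\le e^\gamma\prod_tQ_t(Y_t).\tag{11}$$
By Lemma 3, there are at most $\theta^{-63}$ resets except with probability $2\theta$.

Record every time $t<n$ at which there is a reset or a change of $\sigma$ or $j$. With each such time record the new $\sigma$ and $j$, and the new $r$ if there is a reset. This record determines $Q_1,\dots,Q_n$, because $r$ evolves deterministically between resets.

When there are at most $\theta^{-63}$ resets, the record has at most $2\theta^{-63}$ entries. Every recorded $r$ lies in $\eta\mathbb Z\cap[-\log M-1,1]$. So an entry, possibly blank, has at most $\exp O(L+\beta)\le e^{1/\theta}$ values, and there are at most $\exp(2\theta^{-64})$ such records.

Fix a record, and hence a product distribution $\prod_tQ_t$. Each $y^n$ is decoded to one message. Therefore the probability that decoding is correct and (11) holds for this distribution is at most
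$$\frac1M\sum_{y^n}e^\gamma\prod_tQ_t(y_t)=\exp(-\theta^{-65}).$$
The sum over all records is at most $\theta$. Adding the three cases completes the proof. ∎

## V. Comparison of the Two Correct Probabilities

In this section we prove the last inequality of Theorem 4 for finite alphabets. The notation is independent of that of Section IV.

Let $\rho$ be the law of $Z^n$ on a finite product set. Its total correlation is
$$\mathrm{TC}(\rho):=\sum_tH(Z_t)-H(Z^n)=D\Big(\rho\,\Big\|\prod_t\rho_t\Big).$$
We use two random operations on $\rho$.

- *Conditioning.* Draw a finite random variable $V$ that is jointly distributed with $Z^n$. Replace $\rho$ by $\rho(\cdot|V)$.
- *Splitting along $S\subseteq\{1,\dots,n\}$.* Draw a label $A=A(Z_S)$. Replace $\rho$ by the product of the conditional laws of $Z_S$ and $Z_{S^c}$ given $A$.

**Lemma 4 (decoupling).** Let $b\ge1$. Suppose that a rule assigns to every $\rho$ and $S$ a label with at most $e^b$ values. There is a number $R_n=O(\log^2 2n)$, depending only on $n$, with the following property. From any $\rho$, some random sequence of at most $R_n$ operations reaches a law $\rho^*$ with $\mathrm E\,\mathrm{TC}(\rho^*)\le257b$. Every splitting in the sequence follows the rule, and every conditioning has $I(V;Z^n)\le32b$.

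*Proof.* One splitting does not increase the mean of $H(Z_t)$. For every set $B$, it leaves the mean of $H(Z_B)$ at least $H(Z_{B\cap S})+H(Z_{B\setminus S})-2b$.

Now split along $S_1,\dots,S_d$ in turn, obtaining $\rho'$. Let $C_1,\dots,C_{2^d}$ be the cells, possibly empty, generated by these sets. Applying the last bound from the final splitting backward gives
$$\mathrm E\,\mathrm{TC}(\rho')\le\sum_i\mathrm{TC}(\rho_{C_i})+2^{d+1}b.\tag{12}$$

We define a cycle of operations according to the value of $T=\mathrm{TC}(\rho)$. If $T\le256b$, the cycle does nothing. If $T>\max\{256b,8nb\}$, it splits along the $d=\lceil\log_2n\rceil$ binary digits of $t-1$. Then every cell has at most one element, and (12) gives $\mathrm E\,\mathrm{TC}(\rho')\le4nb\le T/2$.

In the remaining case, choose $d$ with $T/16<2^db\le T/8$. Then $2^d\le n$ and $p:=2^{-d}\le1/16$. Take $S_1,\dots,S_d$ independent and uniformly random, so that each index falls independently into a uniform cell. Put $\Theta:=\mathrm E\,\mathrm{TC}(\rho_{C_1})/p$.

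If $\Theta\le T/2$, the cycle performs these $d$ splittings. By (12), $\mathrm E\,\mathrm{TC}(\rho')\le3T/4$.

If $\Theta>T/2$, let $B$ be the union of the last $2^{d-1}$ cells. Draw $Z'_{C_1}$ from the conditional law of $Z_{C_1}$ given $Z_B$, conditionally independently of $Z^n$. The cycle conditions on $V=(C_1,B,Z'_{C_1})$. The chain rule gives $\sum_{i\le2^{d-1}}I(Z_{C_i};Z_B)\le T$. By symmetry,
$$I(V;Z^n)=\mathrm E\,I(Z_{C_1};Z_B)\le2pT\le\min\{32b,\,T/8\}.$$
On the other hand,
$$\sum_tI(Z_t;V)\ge\mathrm E\sum_{t\in B}I(Z_t;Z_{C_1})\overset{(a)}{=}\frac1{2p}\,\mathrm E\sum_{t\in C_1}I(Z_t;Z_{C_1\setminus\{t\}})\overset{(b)}{\ge}\frac\Theta2>\frac T4.$$
Step (a) holds because $C_1\setminus\{t\}$ is independent of the cell containing $t$. Step (b) follows from the chain rule. Hence
$$\mathrm E\,\mathrm{TC}(\rho')=T-\sum_tI(Z_t;V)+I(V;Z^n)\le7T/8.$$

In every case, $\mathrm E\,\mathrm{TC}(\rho')\le\min\{256nb,\ \tfrac78T+32b\}$. Thus $O(\log2n)$ cycles suffice, each consisting of $O(\log2n)$ operations. ∎

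We apply Lemma 4 to $Z_t=(X_t,Y_t)$, with values in $\{(x,y):W(y|x)>0\}$. Write
$$\rho(y\|x):=\prod_t\rho(y_t|x^t,y^{t-1}),\qquad\rho(x\|y):=\prod_t\rho(x_t|x^{t-1},y^{t-1}).$$
The product of these two kernels is $\rho(x^n,y^n)$. Define
$$\Psi(\rho):=\mathrm E_\rho\log\frac{\max\{\rho(Y\|X),\ M\rho(Y^n)\}}{W^n(Y^n|X^n)}.$$
Let $K=\prod_tK_t(y_t|x^t,y^{t-1})$ be any causal kernel, and let $Q$ be any distribution on $\mathcal Y^n$. The ratios $K/\rho(Y\|X)$ and $Q/\rho(Y^n)$ have mean at most one under $\rho$. Since $[\log u]^+\le u$,
$$\mathrm E_\rho\Big[\log\frac{K}{\rho(Y\|X)}\Big]^+\le1,\qquad\mathrm E_\rho\Big[\log\frac{Q}{\rho(Y^n)}\Big]^+\le1.\tag{13}$$

For a set $S$, compute $\rho(y_S\|x_S)$ from the marginal law of $Z_S$, and put $i_S:=\log[\rho(y_S\|x_S)/\rho(y_S)]$. Our label is $A=(A_1,A_2)$, where
$$A_1:=\big\lfloor\min\{i_S^+,\log M\}\big\rfloor,\qquad A_2:=\Big\lfloor\frac{R_n}{\tau}\min\Big\{2,\ \frac1{n\Gamma}\sum_{t\in S}c(x_t)\Big\}\Big\rfloor.$$
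We may take $b=O(L+\log(1/\tau))$.

**Lemma 5.** With this label, each operation in Lemma 4 increases the mean of $\Psi$ by at most $O(b)$.

*Proof.* For a conditioning, consider
$$\log\frac{\rho(Y\|X,V)}{\rho(Y\|X)}\qquad\text{and}\qquad\log\frac{\rho(Y^n|V)}{\rho(Y^n)},$$
where the numerators are computed from $\rho(\cdot|V)$. By the chain rule, each has mean at most $I(V;Z^n)$. By (13), applied to $\rho(\cdot|V)$, each has a negative part of mean at most one. So each positive part has mean at most $I(V;Z^n)+1$. This proves the claim for conditionings.

For a splitting, let $\tilde\rho$ be the joint law of $A$ and the new $Z^n$. The pairs $(A,Z_S)$ and $(A,Z_{S^c})$ each have the same law under $\tilde\rho$ as under $\rho$. Define
$$G(z^n):=\log\frac{\rho(y_S\|x_S)\rho(y_{S^c}\|x_{S^c})}{W^n(y^n|x^n)}+[\log M-i_S-i_{S^c}]^+.$$
This is the integrand of $\Psi$, with both $\rho(y\|x)$ and $\rho(y^n)$ replaced by products over $S$ and $S^c$. By (13), $\mathrm E_\rho G\le\Psi(\rho)+2$.

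The first term of $G$ has the same mean under $\rho$ and $\tilde\rho$. So does $G_1:=[\log M-A_1-i_{S^c}^+]^+$. The second term of $G$ lies between $G_1-1$ and $G_1+i_S^-+i_{S^c}^-$. By (13), the negative parts $i_S^-$ and $i_{S^c}^-$ have mean at most one. Thus $\mathrm E_{\tilde\rho}G\le\mathrm E_\rho G+3$.

Finally, the integrand of $\Psi$ for the new law is obtained from $G$ by conditioning its four factors on $A$. By the first part of the proof, this adds at most $4(b+1)$ to the mean. ∎

*Proof of the converse in Theorem 4 for finite alphabets.* Take a feedback code with correct probability $\mathrm P_{\rm c}>0$. Let $\pi=\pi(x\|y)W^n(y^n|x^n)$ be the law of $(X^n,Y^n)$, and let $\rho$ be the law given correct decoding. On the support of $\rho$,
$$\frac{M\rho(y^n)}{W^n(y^n|x^n)}=\frac1{\mathrm P_{\rm c}},\qquad\frac{\rho(y\|x)}{W^n(y^n|x^n)}\le\frac1{\mathrm P_{\rm c}}\,\frac{\pi(x\|y)}{\rho(x\|y)}.$$
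The last ratio has mean at most one under $\rho$. Hence $\Psi(\rho)\le1-\log\mathrm P_{\rm c}$. By Lemmas 4 and 5, some outcome $\rho^*$ satisfies
$$\Psi(\rho^*)+\mathrm{TC}(\rho^*)\le-\log\mathrm P_{\rm c}+O(R_nb).\tag{14}$$

Conditioning does not enlarge the support. By the definition of $A_2$, a splitting raises the maximal total cost on the support by at most $\tau n\Gamma/R_n$. So $\rho^*$ is supported on sequences of cost at most $(1+\tau)n\Gamma$.

Let $\hat\rho=\prod_t\rho^*_t$. In the definition of $\Upsilon$, choose $P_t(x)=\rho_t^*(x)$ and $q_t(x,y)=\rho^*_t(y|x)/\rho^*_t(y)$, with $q_t=0$ off the support of $\rho^*_t$. Let $\hat G$ be the integrand of $\Psi(\hat\rho)$. Then
$$\begin{aligned}\log\Upsilon(n,M,(1+\tau)\Gamma)&\ge\log\mathrm E_{\hat\rho}\big[\mathbf 1_{\operatorname{supp}\rho^*}\,e^{-\hat G}\big]\\&\overset{(a)}{\ge}-\mathrm{TC}(\rho^*)-\mathrm E_{\rho^*}\hat G\overset{(b)}{\ge}-\mathrm{TC}(\rho^*)-\Psi(\rho^*)-2.\end{aligned}$$
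Step (a) follows from Jensen's inequality under $\rho^*$. Step (b) follows from (13). Combining this with (14) completes the proof. ∎

## VI. Extension to General Memoryless Channels

The bounds of Sections IV and V do not involve the alphabet sizes, so they extend by approximation. A *finite subchannel* of $W$ has finitely many inputs, including $x_0$. Its output is the cell containing $Y$ in a finite measurable partition of $\mathcal Y$. A *finite code* is a feedback code for some finite subchannel.

**Lemma 6.** $\mathrm P_{\rm FB}(n,M,\Gamma)$ is the supremum of the correct probability over finite codes.

*Proof.* Give each message $m$ its own budget and a weight $\omega_m\ge0$. The value of a code is $\sum_m\omega_m\Pr\{\text{correct}\,|\,m\}$. We show by induction on $n$ that finite codes approach the optimal value for all budgets and weights. The case $n=0$ is trivial.

Let a code have first letters $x_1,\dots,x_M$, and put $\nu=\sum_mW(\cdot|x_m)$. Its value is the $\nu$-integral over $y$ of the value of its continuation, with weights
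$$\omega_m(y)=\omega_m\frac{dW(\cdot|x_m)}{d\nu}(y).$$
The remaining budgets do not depend on $y$. The value of each code is linear in the weights, with coefficients in $[0,1]$.

Fix $\epsilon>0$. By the induction hypothesis and compactness of the simplex, there is a finite list of finite continuations whose best member is within $\epsilon\sum_m\omega_m(y)$ of the optimum for every $y$. Selecting the best member defines a finite measurable partition of $\mathcal Y$. After taking a common refinement of all partitions used, we obtain a finite code that loses at most $\epsilon\sum_m\omega_m$. ∎

**Lemma 7.** Let $v_k^\circ$ be the recursion (1) for a finite subchannel. Then $v_k^\circ(s,g)\le v_k(s+\alpha,g)+e^{-\alpha}$ for every real $\alpha$.

*Proof.* This is clear for $k=0$. Let $\imath_P^\circ$ be the information density of the subchannel. Then $\mathrm Ee^{\imath_P^\circ-\imath_P}\le\mathrm E_{P\times PW}\,e^{\imath_P^\circ}\le1$. Apply the induction hypothesis inside the expectation in (1), with $\alpha+\imath_P-\imath_P^\circ$ in place of $\alpha$. ∎

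*Proof of the converse parts of Theorems 3 and 4.* Proposition 1, Lemma 7 with $\alpha=\beta$, and Lemma 6 give
$$\mathrm P_{\rm FB}(n,M,\Gamma)\le v_n\big(-\log M+\theta^{-65}+5\beta,\ (1+3\theta)n\Gamma\big)+O(\theta L).$$
For small $\kappa_0$, this is the upper bound of Theorem 3. The value of $\Upsilon$ for a finite subchannel is at most its value for $W$. So the upper bound of Theorem 4 follows from Section V and Lemma 6. ∎

## Appendix

### A. Direct Parts

*Theorem 3.* We use Shannon's threshold decoder [19] with random feedback strategies, as in [6].

Fix $\epsilon>0$. For each $k$ and $g$, partition the real line into countably many intervals, each containing its left endpoint, on which $v_k(\cdot,g)$ varies by at most $\epsilon$. On each interval use a $P$ that is $\epsilon$-optimal in (1) at the left endpoint. By monotonicity it is $2\epsilon$-optimal on the whole interval. Only countably many budgets are reached, so this rule is measurable. Put $s_0=-\log(M/\delta)$. The walk started at $(s_0,n\Gamma)$ ends in $\{s\ge0,g\ge0\}$ with probability at least $v_n(s_0,n\Gamma)-2n\epsilon$.

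Give each message independent random seeds. Each message runs its own copy of the walk, drawing letters with its seeds and using the common channel outputs. A copy with $s=-\infty$ uses $x_0$. The encoder sends the letters of the true message, and switches to $x_0$ once a letter would make $g$ negative. The decoder outputs a message whose final $s$ is nonnegative, if there is one.

The seeds of a wrong message are independent of $Y^n$. Given $Y^n$, its process $e^s$ is a supermartingale, because $\sum_xP(x)e^{\imath_P(x;y)}\le1$. So it passes the test with probability at most $\delta/M$. Take a union bound, fix the best seeds, and let $\epsilon\to0$. ∎

*Theorem 4.* Draw $M$ independent words from $\prod_tP_t$. When a word violates the cost constraint, the encoder sends $(x_0,\dots,x_0)$ instead. Following [20], the decoder outputs a message with probability proportional to $q=\prod_tq_t$, evaluated at its word and the output. Given $Y^n$, the wrong messages have total expected weight at most $M$. By Jensen's inequality, the mean correct probability is at least
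$$\mathrm E\Big[\mathbf 1\Big\{\sum_tc(X_t)\le n\Gamma\Big\}\frac{q}{q+M}\Big].$$
Since $q/(q+M)\ge\frac12\min\{1,q/M\}$, fixing the best code and decoder gives $\mathrm P\ge\Upsilon/2$. ∎

### B. Proof of Property 1

For $j\ge1$, the function $\bar v_k(\cdot,j)$ is nondecreasing and equals one on $[0,\infty)$. It tends to zero at $-\infty$, since $v_k(s,g)\le|\mathcal Y|^ke^s$ by induction. Apart from its values at jumps, it is therefore the distribution function of a real random variable $R$. Hence
$$u(s):=u_{k,\sigma}(s,j)=\mathrm E\,\Lambda\big(\beta+(s-R)/\sigma\big).$$

a) We have $\frac14e^{-|z|}\le\Lambda'(z)\le\frac14$ and $|\Lambda''|,|\Lambda'''|\le\Lambda'$. The function $\phi$ maps $[0,1]$ onto itself, with $|\phi'-1|\le\theta$ and $\phi''=-2\theta$. The chain rule gives the claims for $\theta\le1/4$.

b) A Poisson process is memoryless, and $v_{k-1}$ vanishes at negative budgets. So for a fixed letter $x$,
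$$\mathrm E\,v_{k-1}(s,\Pi_j-c(x))=\mathrm E\,\bar v_{k-1}(s,j-N).$$
Put $\tilde u=u_{k-1,\sigma}(s+\imath_P,j-N)$. Averaging (1) over $\Pi_j$ and $\zeta$ gives $\mathrm E\tilde u\le u_{k,\sigma}(s,j)$. Since $\mathrm E\phi(\tilde u)=\phi(\mathrm E\tilde u)-\theta\,\mathrm{Var}\,\tilde u$, the bracket in b) is at least
$$\theta\,\mathrm{Var}\,\tilde u+(\theta/j_0)\Pr\{N>0\}.$$
The variance in b) is $O(\mathrm{Var}\,\tilde u+\Pr\{N>0\})$, and $j_0\le2\theta^{-3}$. This proves b).

c) Since $\Pr\{\zeta>\beta\}=\Pr\{\zeta<-\beta\}\le\theta$,
$$\bar v_k(s,j)-\theta\le u_{k,\sigma}(s,j)\le\bar v_k(s+2\beta\sigma,j)+\theta.\tag{15}$$
Also $u\le\phi(u)\le u+\theta/4$. Hence
$$w_{k,2\sigma}(s,j)-w_{k,\sigma}(s,j)\le3\theta+\Pr\{s\le R\le s+4\beta\sigma\}.$$
On the last event, $\Lambda'(\beta+(s-R)/\sigma)\ge\theta^3/4$. So its probability is at most $4\theta^{-3}\sigma u'(s)\le8\theta^{-3}\sigma w'(s)$.

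d) If $s\ge-\sigma$, then $w(s)\ge\Pr\{\beta+\zeta\ge1\}\ge1-3\theta$. The variable $\Pi_{j_0}$ has mean at most $1+2\theta$ and variance at most $2\theta^3$. Hence $\Pr\{\Pi_{j_0}>1+3\theta\}\le2\theta$. Combining this with (15) gives the second claim. ∎

### C. Proof of Corollary 2

The argument is a central limit theorem under uncertain variance, in the sense of Peng [21]. We drop the budget from the notation.

Fix $a_0\in(0,1)$ and set $H(a,z):=\Xi(z/\sqrt a)$ for $a\in[a_0,2]$. Direct differentiation gives
$$H_a=\tfrac12V(z)H_{zz}=\tfrac12\max_{V\in[V_{\min},V_{\max}]}VH_{zz}.$$
The function $H_{zz}$ is bounded and Lipschitz in $z$, and $H_a$ is Lipschitz in $a$. By the moment condition, uniformly in $P$, $a$, and $z$,
$$\mathrm EH\Big(a,z+\frac{\imath_P-C}{\sqrt n}\Big)=H+\frac{\mathrm E\imath_P-C}{\sqrt n}H_z+\frac{\mathrm E(\imath_P-C)^2}{2n}H_{zz}+O(n^{-3/2}).\tag{16}$$

If $\mathrm E\imath_P\ge C-n^{-1/4}$, the drift term is nonpositive and the second moment lies in $[V_{\min}-o(1),V_{\max}+o(1)]$. Otherwise the drift term is at most $-n^{-3/4}H_z$, while $|H_{zz}|+|H_a|\le O(\log n)H_z+o(1)$ uniformly. In both cases, (16) is at most $H+H_a/n+o(1/n)$. This bound is attained by choosing $P$ with $\mathrm E\imath_P\ge C-1/n$ and variance $V(z)+o(1)$. Hence the supremum of (16) over $P$ is $H(a+1/n,z)+o(1/n)$, uniformly.

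The operator in (1) is monotone and commutes with shifts and with adding constants. Applied $n$ times to $H(a_0,s/\sqrt n)$, it therefore gives $H(a_0+1,(s+nC)/\sqrt n)+o(1)$. For every $\epsilon>0$ and all sufficiently small $a_0$,
$$H(a_0,z-\epsilon)-\epsilon\le\mathbf 1\{z\ge0\}\le H(a_0,z+\epsilon)+\epsilon.$$
Letting $n\to\infty$, then $a_0\to0$, and then $\epsilon\to0$, we obtain $v_n(-nC-r\sqrt n)\to\Xi(-r)$ for every real $r$.

By Theorem 3 with $\delta=1/\log n$, the optimal correct probability for $M=\lceil e^{nC+r\sqrt n}\rceil$ also tends to $\Xi(-r)$. The corollary follows because $\mathrm P_{\rm FB}$ is nonincreasing in $M$, and $\Xi$ is continuous and strictly increasing. ∎

## References

[1] Y. Oohama, "Exponent function for stationary memoryless channels with input cost at rates above the capacity," arXiv preprint, Jan. 2017.

[2] S. Arimoto, "On the converse to the coding theorem for discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

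[3] G. Dueck and J. Körner, "Reliability function of a discrete memoryless channel at rates above capacity," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[4] I. Csiszár and J. Körner, "Feedback does not affect the reliability function of a DMC at rates above capacity," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[5] H.-C. Cheng and B. Nakiboğlu, "Refined strong converse for the constant composition codes," arXiv:2002.11414.

[6] A. B. Wagner, N. V. Shende, and Y. Altuğ, "A new method for employing feedback to improve coding performance," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[7] U. Augustin, "Gedächtnisfreie Kanäle für diskrete Zeit," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 6, pp. 10–61, 1966.

[8] J. H. B. Kemperman, "Strong converses for a general memoryless channel with feedback," in *Proc. 6th Prague Conf. Information Theory*, 1971.

[9] V. Kostina and S. Verdú, "Channels with cost constraints: strong converse and dispersion," arXiv:1401.5124.

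[10] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[11] S. Tatikonda and S. Mitter, "The capacity of channels with feedback," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[12] M. Hayashi, "Information spectrum approach to second-order coding rate in channel coding," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[13] M. Tomamichel and V. Y. F. Tan, "A tight upper bound for the third-order asymptotics for most discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[14] "Fixed-length feedback reliability of finite discrete memoryless channels," arXiv:2612.28071.

[15] N. V. Krylov, "Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies," *Electron. J. Probab.*, vol. 4, 1999.

[16] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," arXiv:1805.04625.

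[17] R. Ahlswede, "An elementary proof of the strong converse theorem for the multiple-access channel," *J. Combin. Inform. System Sci.*, vol. 7, 1982.

[18] T. Austin, "Multi-variate correlation and mixtures of product measures," arXiv:1809.10272.

[19] C. E. Shannon, "Certain results in coding theory for noisy channels," *Information and Control*, vol. 1, pp. 6–25, 1957.

[20] M. H. Yassaee, M. R. Aref, and A. Gohari, "A technique for deriving one-shot achievability results in network information theory," in *Proc. IEEE ISIT*, 2013.

[21] S. Peng, *Nonlinear Expectations and Stochastic Calculus under Uncertainty*, Springer, 2019.
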